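\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\zeq}{z_{\mathrm{eq}}}

\title{\bfseries A Short Proof of Clustering, Oscillation and Stability\\
in Deep Linear Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Li, Maranzatto, Peszek, Teolis, Akkoc, Riedl, Ulukus and Garc\'ia Trillos showed
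that linear self-attention on the circle is a Kuramoto model with pure
second-harmonic coupling. They determined its long-time behavior on the
Ott--Antonsen (OA) manifold for four families of weights, and proved stability
near that manifold for two of them. We give a short, self-contained proof of all
these results. With the weights written as real-linear maps of the complex plane,
the Kuramoto form follows from one product identity, and each family is settled
by a brief argument in the unit disk. Stability rests on the fact that a flow on
the circle maps arcs to arcs, which makes the error in the OA closure small
uniformly in time. The resulting stability theorem covers the clustering regimes
of the other two families as well, and its smallness threshold involves no bound
on the initial density.
\end{abstract}

\section{Introduction}

A deep transformer passes its tokens through many self-attention layers
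\cite{Vaswani}. When depth is treated as time, the tokens become interacting
particles on a sphere \cite{GLPR}. For linear attention in embedding dimension
two, with query--key matrix $A$ and value matrix $V$ in $\R^{2\times2}$, the unit
vectors $x_1,\dots,x_n$ obey
\begin{equation}\label{eq:LSA}\tag{LSA}
\dot x_k=\mathsf P^\perp_{x_k}\Big(\frac1n\sum_{j=1}^n
\langle x_k,Ax_j\rangle Vx_j\Big),
\qquad \mathsf P^\perp_xy:=y-\langle x,y\rangle x .
\end{equation}
In the mean-field model, the average over $j$ is an integral against the law of
the tokens.

Li et al.\ \cite{LSA} proved that this model can cluster, rotate or oscillate,
according to the choice of $A$ and $V$. Their main result has three parts: a
reformulation as a Kuramoto model \cite[Theorem 2.1]{LSA}, a classification on
the OA manifold \cite[Theorems 3.1, 3.3, 3.6, 3.9]{LSA}, and stability near that
manifold \cite[Theorems 4.7, 4.8]{LSA}. The proofs fill three appendices, which
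prompts a question:
\begin{center}
\textit{Which features of the model does this result actually use?}
\end{center}
We prove all seven theorems from a few such features. We use only textbook facts
on ODEs and holomorphic functions, and no result of \cite{LSA}. At a few
degenerate parameter values the original statements are undefined or need a
correction; see Remarks \ref{rem:deg} and \ref{rem:compare}.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{The Kuramoto form from one identity.} The angular velocity of a
token is an average of products $\re P\,\im Q$. Expanding this product gives
coefficients in factored form, from which every later equation can be read off
by hand.

\item \textbf{Short arguments on the OA manifold.} Case 1 is an affine flow
stopped at the unit circle. In Case 4, a monotone quantity removes the need to
determine the shape of the energy levels.

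\item \textbf{One stability proof for all cases.} The closure error is at most
$4\sqrt{\dBL(\nu,\Unif)}$ at all times, where $\nu$ is the law of the constants
of motion. Continuity and compactness then replace explicit thresholds and
hitting-time estimates. The same proof gives stability in Cases 3 and 4 and a
clustering statement for atomic $\nu$, neither of which is treated in \cite{LSA}.
\end{enumerate}
Table \ref{tab:compare} lists the steps that are replaced.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.15\textwidth}p{0.42\textwidth}p{0.34\textwidth}}
\toprule
 & \textbf{Proof in \cite{LSA}} & \textbf{Proof here}\\
\midrule
Kuramoto form & Expansion into sixteen trigonometric terms
 & $2\re P\,\im Q=\im(PQ+\bar PQ)$\\
Case 1 & Four regimes, with subregimes
 & An affine orbit leaves the disk or stays\\
Cases 2 and 3 & Polar equations, with rates and explicit remainders
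 & The same ideas, using only signs\\
Case 4 & Linearization, connectedness of level sets, Poincar\'e--Bendixson
 & One conserved and one increasing function\\
Stability & Two proofs, each with its own error terms and hitting-time bound;
 a singular integral estimate
 & A uniform error bound and one trapping argument\\
\bottomrule
\end{tabular}
\caption{Comparison of the two proofs.}\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Linear self-attention.}
The closest work is \cite{LSA}, and we know of no other proof of its long-time
results. Besides the statements, we take from it the polar arguments of Cases 2
and 3, the scalar Lemma \ref{lem:scalar}, the first integral of Case 4, and the
plan of following an OA orbit into a trapping region. Our clock in Case 1 also
appears there, as an integral. Li \cite{Oja} later showed that, in every
dimension, a class of models containing \eqref{eq:LSA} evolves by normalized
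linear maps and preserves the angular central Gaussian family. That is another
route to a low-dimensional reduction.

\paragraph{Kuramoto-type models.}
The reductions recalled in Section \ref{sec:WS} are due to Watanabe and Strogatz
\cite{WS} and to Ott and Antonsen \cite{OA}. Their explanation by M\"obius maps
is due to Marvel, Mirollo and Strogatz \cite{MMS}; see \cite{GP} for higher
harmonics. Pikovsky and Rosenblum \cite{PR} express the closure error through the
Fourier coefficients of $\nu$, and Kuehn and Landi \cite{KL} compare
finite-particle and OA dynamics for the classical Kuramoto model. Our bound on
the closure error is an instance of Koksma's inequality \cite[Chapter 2]{KN},
written with Kuiper's distance \cite{Kuiper}. We include its proof.

\subsection{Outline}
Section \ref{sec:model} derives the reduced equations, Section \ref{sec:cases}
states the classification, and Section \ref{sec:stab} treats stability. Section
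\ref{sec:end} concludes. Proofs not given in the text are in the appendices.

\section{Linear Self-Attention in Complex Form and its Reduction}
\label{sec:model}

\subsection{The Kuramoto Form}

Identify $\R^2$ with $\C$, and let $D$ be the closed unit disk and $D^\circ$ its
interior. Write
\[
Ax=ax+b\bar x,\qquad Vx=vx+w\bar x,
\]
where $2a=a_{11}+a_{22}+i(a_{21}-a_{12})$ and
$2b=a_{11}-a_{22}+i(a_{12}+a_{21})$, and $v,w$ are formed from $V$ in the same
way. Then $\tr A=2\re a$ and $\det A=|a|^2-|b|^2$, and the eigenvalues of
$(A+A^\top)/2$ are $\re a\pm|b|$. Set
\begin{equation}\label{eq:h}
h(r):=av\,r+aw+bv+bw\,\bar r,\qquad
\omega(r):=\im\big(\bar av+\bar bw+\bar bv\,r+\bar aw\,\bar r\big).
\end{equation}

\begin{theorem}\label{thm:form}
Let $x_k=e^{i\theta_k}$ solve \eqref{eq:LSA}, and let
$r:=\frac1n\sum_je^{2i\theta_j}$ be the second order parameter. Then
\[
\dot\theta_k=2\re\big(B(r)e^{2i\theta_k}\big)+C(r),
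\qquad B:=\tfrac i4\bar h,\quad C:=\tfrac12\omega .
\]
The same holds in the mean-field model, with $r$ the mean of $e^{2i\theta}$.
\end{theorem}

Thus each squared token $z=x^2$ solves
\begin{equation}\label{eq:F}
\dot z=F(z,r):=i\omega(r)z+\tfrac12\big(h(r)-\overline{h(r)}\,z^2\big).
\end{equation}
We consider this equation on all of $D$. The real and imaginary parts of
$\bar zF$ give
\begin{align}
\tfrac{d}{dt}(1-|z|^2)&=-(1-|z|^2)\,\sigma(z,r),
&\sigma(z,r)&:=\re\big(h(r)\bar z\big),\label{eq:rad}\\
\tfrac{d}{dt}\arg z&=\Omega(z,r)\quad(z\ne0),
&\Omega(z,r)&:=\omega(r)+\frac{1+|z|^2}{2|z|^2}\im\big(h(r)\bar z\big).
\label{eq:ang}
\end{align}
In particular $D^\circ$ and $\partial D$ are invariant in both time directions.
When all tokens lie on one line, that is, $z=r=e^{i\phi}$, the angular velocity
factors:
\begin{equation}\label{eq:bdry}
\Omega_0(\phi):=\Omega(e^{i\phi},e^{i\phi})
=2\re(a+be^{-i\phi})\,\im(v+we^{-i\phi}).
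\end{equation}

\subsection{The Watanabe--Strogatz and Ott--Antonsen Systems}\label{sec:WS}

The holomorphic automorphisms of $D^\circ$ are the maps
\[
M_{\alpha,\eta}(u)=\frac{\alpha+e^{i\eta}u}{1+\bar\alpha e^{i\eta}u},
\qquad \alpha\in D^\circ,\ \eta\in\R,
\]
and each restricts to a homeomorphism of $\partial D$. Choose
$\alpha(0)\in D^\circ$ and $\eta(0)\in\R$. Label each token by the point
$u\in\partial D$ with $x(0)^2=M_{\alpha(0),\eta(0)}(u)$, its \emph{constant of
motion}, and let $\nu$ be the law of $u$.

\begin{proposition}[\cite{WS,OA,MMS}]\label{prop:WS}
We have $x(t)^2=M_{\alpha(t),\eta(t)}(u)$, where
\begin{equation}\label{eq:WS}\tag{WS}
\dot\alpha=F(\alpha,r),\qquad
\dot\eta=\omega(r)+\im\big(h(r)\bar\alpha\big),\qquad
r=\int M_{\alpha,\eta}\,d\nu .
\end{equation}
If $\nu$ is the uniform law $\Unif$, then $r=\alpha$, so that $r$ solves
\begin{equation}\label{eq:OA}\tag{OA}
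\dot z=F(z,z).
\end{equation}
\end{proposition}

The laws of $x^2$ obtained from $\nu=\Unif$ are the wrapped Cauchy distributions,
which form the \emph{OA manifold}. As in \cite{LSA}, we also allow $|\alpha|=1$
in \eqref{eq:WS}, with $M_{\alpha,\eta}\equiv\alpha$ and hence $r=\alpha$. The
proofs for this section are in Appendix \ref{app:model}.

\section{Long-Time Behavior on the OA Manifold: Four Cases}\label{sec:cases}

In this section $z=\rho e^{i\phi}$ solves \eqref{eq:OA} in $D$. The variance of
$x^2$ is $1-\rho^2$, so $\rho\to1$ means that the tokens gather at two antipodal
points. These points come to rest if $\phi$ converges. The proofs are in Appendix
\ref{app:cases}.

\subsection{Case 1: Identity Value Matrix}

Let $V=I$ and $A\ne0$. When $a\ne0$, put $\zeq:=-b/\bar a$.

\begin{theorem}\label{thm:1}
\leavevmode
\begin{enumerate}
\item If $\tr A>0$ or $\det A\le0$, every solution other than the constant $\zeq$
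converges to a point of $\partial D$.
\item If $A+A^\top\prec0$, then $|\zeq|<1$ and every solution in $D^\circ$
converges to $\zeq$.
\end{enumerate}
\end{theorem}

\subsection{Case 2: Symmetric Value Matrix}

Let $A=I$, and let $V$ be symmetric and not a multiple of $I$. Then $v$ is real,
$w=ke^{i\phi_V}$ with $k>0$, and $\lambda_{\max}(V)=v+k$. Let
$E:=\{-se^{i\phi_V}:0<s\le1\}$, a null set.

\begin{theorem}\label{thm:2}
Let $z(0)\in D\setminus E$.
\begin{enumerate}
\item If $\lambda_{\max}(V)\ge0$, then $z\to e^{i\phi_V}$.
\item If $\lambda_{\max}(V)<0$ and $|z(0)|<1$, then $z\to(k/|v|)e^{i\phi_V}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Degenerate parameters]\label{rem:deg}
If $V=vI$, the angle $\phi_V$ is undefined. The pair $(I,vI)$ has the same
dynamics as $(vI,I)$, so it belongs to Case 1 if $v\ne0$, and nothing moves if
$v=0$. If $b=0$ in Case 1, then $\zeq=0$ has no argument. For this reason we
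state convergence in the disk, where \cite{LSA} uses polar coordinates.
\end{remark}

\subsection{Case 3: Rotating Clusters}

For nonzero $a_{11},a_{22},v_{12}$, let
\[
A=\begin{pmatrix}a_{11}&0\\0&a_{22}\end{pmatrix},\qquad
V=\begin{pmatrix}v_{11}&v_{12}\\
-\frac{a_{22}}{a_{11}}v_{12}&\frac{a_{11}}{a_{22}}v_{11}\end{pmatrix}.
\]

\begin{theorem}\label{thm:3}
Suppose that
\begin{equation}\label{eq:cond3}
\frac{v_{11}}{a_{22}}>0,\qquad
\frac{a_{22}(a_{11}-a_{22})^4}{8a_{11}^3(a_{11}^2+a_{22}^2)}
<\frac{v_{11}^2}{v_{12}^2}<\frac{4a_{22}^3}{a_{11}(a_{11}-a_{22})^2},
\end{equation}
where the last bound is $+\infty$ if $a_{11}=a_{22}$. If $z(0)\ne0$, then
$\rho\to1$ and $\liminf_{t\to\infty}|\dot\phi|>0$. In particular $e^{i\phi}$
winds around the circle forever and has no limit.
\end{theorem}

\subsection{Case 4: The Hamiltonian Family}

Let $A=I$ and $V=\left(\begin{smallmatrix}k&m\\-m&-k\end{smallmatrix}\right)$
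with $k,m>0$. The dynamics bifurcates at $k=m$.

\begin{theorem}\label{thm:4}
\leavevmode
\begin{enumerate}
\item If $k<m$, then $D^\circ$ contains exactly one equilibrium, and all other
solutions in $D^\circ$ are periodic. For almost every initial value, $\rho$ is
bounded away from $0$ and $1$.
\item If $k\ge m$, every solution in $D^\circ$ converges to $e^{i\phi_\infty}$,
where $\phi_\infty:=2\pi-\arcsin(m/k)$.
\end{enumerate}
\end{theorem}

\section{Long-Time Behavior Near the OA Manifold: Stability}\label{sec:stab}

The equation for $\alpha$ in \eqref{eq:WS} differs from \eqref{eq:OA} only
through the \emph{closure error} $r-\alpha$. We first bound this error and then
deduce stability.

\subsection{A Uniform Bound on the Closure Error}

Let $\dBL(\nu,\Unif)$ be the supremum of $|\int\chi\,d(\nu-\Unif)|$ over real
functions $\chi$ on $\partial D$ that are bounded by $1$ and $1$-Lipschitz in arc
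length. Densities and $L^p$ norms refer to $\Unif$.

\begin{proposition}\label{prop:error}
For every probability measure $\nu$ on $\partial D$ and all $\alpha\in D$ and
$\eta\in\R$, the mean $r=\int M_{\alpha,\eta}\,d\nu$ satisfies
\begin{equation}\label{eq:unif}
|r-\alpha|\le4\sqrt{\dBL(\nu,\Unif)} .
\end{equation}
If $\nu$ has a density in $L^p$ with $1<p\le2$, then also
\begin{equation}\label{eq:Lp}
|r-\alpha|\le2\|\nu\|_p\,(1-|\alpha|^2)^{1-1/p}.
\end{equation}
\end{proposition}

The right side of \eqref{eq:unif} does not depend on $\alpha$. The corresponding
bound in \cite[Proposition 4.1]{LSA} blows up as $|\alpha|\to1$, which is where
clustering takes place.

\begin{proof}
We may assume $|\alpha|<1$. Write $M=M_{\alpha,\eta}$ and $d=\dBL(\nu,\Unif)$,
and let $\Delta$ be the supremum of $(\nu-\Unif)(J)$ over arcs $J$. For
$|\zeta|=1$ and $|s|<1$, the set
$J_s=\{u\in\partial D:\re(\bar\zeta M(u))>s\}$ is an arc, because $M$ is a
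homeomorphism. Since $\int M\,d\Unif=M(0)=\alpha$, the layer-cake formula gives
\[
\re\big(\bar\zeta(r-\alpha)\big)=\int_{-1}^1(\nu-\Unif)(J_s)\,ds\le2\Delta .
\]
Hence $|r-\alpha|\le2\Delta$. For $0<\tau\le1$, the test function
$(\tau-\operatorname{dist}(\cdot,J))_+$ gives
$\tau\nu(J)\le\tau\,\Unif(J)+\tau^2+d$. Taking $\tau=\sqrt d$ yields
$\Delta\le2\sqrt d$, a bound that is trivial if $d=0$ or $d>1$. This proves
\eqref{eq:unif}.

Next, $|M-\alpha|\le2$ and $\|M-\alpha\|_2^2=1-|\alpha|^2$. So
$\|M-\alpha\|_q\le2(1-|\alpha|^2)^{1/q}$ for $q=p/(p-1)\ge2$, and H\"older's
inequality gives \eqref{eq:Lp}.
\end{proof}

\subsection{Persistence of Clustering}

\begin{theorem}\label{thm:stab}
Let $K\subset D$ be compact, and assume one of the following:
\begin{enumerate}
\item Case 1, with $A+A^\top\succ0$ and $\zeq\notin K$;
\item Case 2, with $\lambda_{\max}(V)>0$ and $K\cap E=\emptyset$;
\item Case 3, with \eqref{eq:cond3} and $0\notin K$;
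\item Case 4, with $k>m$ and $K\subset D^\circ$.
\end{enumerate}
There is $\varepsilon=\varepsilon(K,A,V)>0$ such that $|\alpha|\to1$
exponentially for every solution of \eqref{eq:WS} with $\alpha(0)\in K$ and
$\dBL(\nu,\Unif)<\varepsilon$.

If, in addition, $\nu$ has a density in $L^p$ for some $p>1$, then
$r-\alpha\to0$ exponentially. In that event $\alpha$ converges to a point of
$\partial D$ in Case 1, to $e^{i\phi_V}$ in Case 2, and to $e^{i\phi_\infty}$ in
Case 4, while in Case 3 it winds around the origin forever.
\end{theorem}

The proof is in Appendix \ref{app:stab}.

\begin{remark}[The original statements]\label{rem:compare}
Theorems 4.7 and 4.8 of \cite{LSA} follow from items 1 and 2 by taking for $K$
the closure in $D$ of their sets of initial values. Our $\varepsilon$ depends
neither on $p$ nor on $\|\nu\|_p$.

When $\zeq=0$, which includes $V=vI$ by Remark \ref{rem:deg}, item 1 keeps
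$\alpha(0)$ away from $0$. The original statements need this proviso too. Indeed,
for $A=V=I$, uniformly distributed tokens give $r\equiv0$ and
$F(\cdot,0)\equiv0$. Then $\alpha$ is constant however $\alpha(0)$ is chosen,
although the density of $\nu$ tends uniformly to $1$ as $\alpha(0)\to0$.
\end{remark}

\begin{remark}[Atomic measures]\label{rem:atoms}
The first conclusion of Theorem \ref{thm:stab} already gives clustering, also for
finitely many tokens. Put $\beta=-\alpha e^{-i\eta}$. By \eqref{eq:WS},
$|\dot\beta|=\frac12|h(r)|(1-|\alpha|^2)$ is integrable, so $\beta$ has a limit.
Since $|M_{\alpha,\eta}(u)-\alpha|=(1-|\alpha|^2)/|u-\beta|$, we get
$x^2-\alpha\to0$ for all tokens, except possibly those starting on one line
through the origin.
\end{remark}

\section{Conclusion}\label{sec:end}

The results of \cite{LSA} rest on the two affine functions in \eqref{eq:h}, on
elementary properties of four planar vector fields, and on the preservation of
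arcs by the flow.

\paragraph{Open questions.}
We do not know whether the borderline regimes $\lambda_{\max}(V)=0$ and $k=m$ are
stable. There $\sigma$ vanishes at the limit point, and our trapping argument
does not apply. It would also be useful to have an analogue of \eqref{eq:unif}
for the higher-dimensional reduction of \cite{Oja}.

\appendix

\section{Proofs for Section \ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Theorem \ref{thm:form}]
The unit tangent at $x=e^{i\theta}$ is $ix$. Let $\mathbb E$ denote the average
over tokens $y$. By the identity $2\re P\,\im Q=\im(PQ+\bar PQ)$,
\[
2\dot\theta=2\,\mathbb E\big[\re(\bar xAy)\,\im(\bar xVy)\big]
=\im\big(\bar x^2\,\mathbb E[Ay\cdot Vy]\big)
+\im\mathbb E\big[\overline{Ay}\cdot Vy\big].
\]
Insert $Ay=ay+b\bar y$ and $Vy=vy+w\bar y$, and use $|y|=1$ and
$\mathbb Ey^2=r$. The right side becomes $\im(\bar x^2h(r))+\omega(r)$, as
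claimed. The middle expression with $y=\pm x$ gives \eqref{eq:bdry}.
\end{proof}

Our $B$ and $C$ are the functions that \cite[Appendix A]{LSA} defines through
nine real constants $w_0,\dots,w_8$. The dictionary, which we do not use, is
\begin{gather*}
4bw=w_5-w_8+i(w_6+w_7),\qquad 4av=w_5+w_8+i(w_7-w_6),\\
2(aw+bv)=w_1-iw_2,\qquad 2(a\bar w-\bar bv)=w_4+iw_3,\qquad
2\im(\bar av+\bar bw)=-w_0 .
\end{gather*}

\begin{proof}[Proof of Proposition \ref{prop:WS}]
The field $F(\cdot,r(t))$ is holomorphic, so by \eqref{eq:rad} its flow $\Psi_t$
is an automorphism of $D^\circ$. Hence
$\Psi_t\circ M_{\alpha(0),\eta(0)}=M_{\alpha(t),\eta(t)}$ for some
$\alpha(t),\eta(t)$, on $D^\circ$ and by continuity on $D$. The value at $0$
gives $\dot\alpha=F(\alpha,r)$. The derivative at $0$ is
$(1-|\alpha|^2)e^{i\eta}$. By the variational equation, its logarithmic time
derivative is $\partial_zF(\alpha,r)=i\omega-\bar h\alpha$, and the imaginary
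part gives $\dot\eta$. If $\nu=\Unif$, the mean value property gives
$r=M_{\alpha,\eta}(0)=\alpha$.
\end{proof}

\section{Proofs for Section \ref{sec:cases}}\label{app:cases}

\subsection{The Four Cases}

\begin{proof}[Proof of Theorem \ref{thm:1}]
With $v=1$ and $w=0$, equation \eqref{eq:OA} is
\[
\dot z=\tfrac12(1-|z|^2)(\bar az+b).
\]
Points of $\partial D$ are fixed, so let $|z(0)|<1$. Let $\zeta$ solve
$\zeta'=\bar a\zeta+b$ with $\zeta(0)=z(0)$. Then $z(t)=\zeta(\tau(t))$, where
$\dot\tau=\frac12(1-|\zeta(\tau)|^2)$ and $\tau(0)=0$. The clock $\tau$ increases
to the first time $\tau_*\in(0,\infty]$ at which $\zeta$ meets $\partial D$. If
$\tau_*<\infty$, then $z\to\zeta(\tau_*)\in\partial D$. If $\tau_*=\infty$, then
$\zeta$ is bounded, so $a\ne0$ (recall that $A\ne0$) and
\[
\zeta(\tau)=\zeq+e^{\bar a\tau}(z(0)-\zeq).
\]

For part 1, suppose that $\tau_*=\infty$ and $z(0)\ne\zeq$. Boundedness forces
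$\re a\le0$. The hypothesis then gives $\det A\le0$, that is, $|\zeq|\ge1$. A
circle contained in $D^\circ$ has its center there, so $\re a\ne0$. Thus
$z\to\zeq$, which must lie on $\partial D$.

For part 2, we have $\re(\bar\zeta\zeta')\le\re a+|b|<0$ whenever $|\zeta|=1$.
Hence $\tau_*=\infty$ and $z\to\zeq$, with $|\zeq|=|b|/|a|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Here $h(z)=vz+w$ and $\omega(z)=\im(w\bar z)$. The diameter containing $E$ is
invariant, and $F(0,0)=w/2$ points away from $E$. So $z(t)\notin E\cup\{0\}$ for
$t>0$, and we may take $\psi:=\phi-\phi_V\in(-\pi,\pi)$. By \eqref{eq:rad} and
\eqref{eq:ang},
\[
\dot\rho=\tfrac12(1-\rho^2)(v\rho+k\cos\psi),\qquad
\dot\psi=-k\,\frac{1+3\rho^2}{2\rho}\,\sin\psi .
\]
The last fraction is at least $1$, so $\psi\to0$. Therefore
$\dot\rho=\frac12(1-\rho^2)(v\rho+k)+o(1)$. Put $\rho_*=1$ in part 1 and
$\rho_*=k/|v|$ in part 2. Since $\dot\rho\le0$ when $\rho\ge\rho_*$, the radius
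stays in $[0,\max(\rho(0),\rho_*)]$. Lemma \ref{lem:scalar} on this interval
gives $\rho\to\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Put $\kappa_1=v_{11}/a_{22}>0$, $\kappa_2=v_{12}/a_{11}$ and
$\kappa=\kappa_1-i\kappa_2$. Then $a,b$ are real and $Vx=\kappa(ax-b\bar x)$, so
$h(z)=\kappa(a^2z-b^2\bar z)$. The upper bound in \eqref{eq:cond3} forces
$a^2-b^2=a_{11}a_{22}>0$. After multiplication by $a_{11}^2/a_{22}^2$, the two
bounds read
\[
\frac{b^4}{a^4-b^4}<\frac{\kappa_1^2}{\kappa_2^2}<\frac{a^2-b^2}{b^2},
\qquad\text{that is,}\qquad
|\kappa|b^2<\kappa_1a^2\quad\text{and}\quad|w|<|\im v| .
\]
The first gives $\sigma(z,z)\ge c\rho^2$ with $c=\kappa_1a^2-|\kappa|b^2>0$. By
\eqref{eq:rad}, $\rho$ is nondecreasing and $1-\rho^2\le e^{-c\rho(0)^2t}$. The
second, together with $|b|<|a|$, shows that neither factor in \eqref{eq:bdry} has
a zero. Since $\dot\phi=\Omega_0(\phi)+o(1)$, the claim follows.
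\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
In this proof write $z=x+iy$ and $s=1-\rho^2$. We have $h(z)=k-imz$ and
$\omega(z)=-m-ky$, so
\[
2\dot x=k(1-x^2+3y^2)+my(3+\rho^2),\qquad
2\dot y=-x\big(4ky+m(3+\rho^2)\big),\qquad \dot s=-kxs .
\]
On $D^\circ$ this says that
$(\dot x,\dot y)=\frac14s^3(\partial_yH,-\partial_xH)$, where
\[
H:=\frac{2ky+m(1+\rho^2)}{s^2}.
\]
So $H$ is conserved, and its critical points are the equilibria in $D^\circ$.

Let $k<m$. Then $H\ge(m-k)/s^2$, so $H$ has compact level sets and attains its
minimum. At an equilibrium, $\dot s=0$ gives $x=0$. Then $\dot x=0$ reads
$(m+k)(1+y)^3=(m-k)(1-y)^3$, which has just one real root. Thus the minimizer is
the only critical point. Every other nonempty level set is a compact
one-dimensional manifold without equilibria, hence a union of periodic orbits.
Orbits outside the null set $\{H=H(0)\}$ avoid the origin.

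Let $k\ge m$. Since $my\ge-k\rho$,
\[
2s^2\,\frac{d}{dt}\Big(\frac{x}{s^2}\Big)=2\dot x+4kx^2
=k(1+3\rho^2)+my(3+\rho^2)\ge k(1-\rho)^3>0 .
\]
If $z(t)$ had an accumulation point in $D^\circ$, the monotone quantity $x/s^2$
would be constant along the orbit of that point, which is impossible. Hence
$s\to0$. Conservation of $H$ now gives $y\to-m/k$, so $x$ converges to one of
$\pm\sqrt{1-m^2/k^2}$. The limit is not negative, since otherwise $\dot s=-kxs$
would make $s$ eventually increase.
\end{proof}

\subsection{An Auxiliary Lemma}

\begin{lemma}\label{lem:scalar}
Let $g$ be continuous on a compact interval $J\ni y_*$, with $(y-y_*)g(y)<0$ for
$y\ne y_*$. If a $C^1$ function $y(t)$ stays in $J$ and $\dot y=g(y)+o(1)$ as
$t\to\infty$, then $y\to y_*$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. At all late times with $|y-y_*|\ge\epsilon$, the point $y$
moves toward $y_*$ at a speed bounded below. So it enters the
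$\epsilon$-neighborhood of $y_*$ and stays there.
\end{proof}

\section{Proof for Section \ref{sec:stab}}\label{app:stab}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
\textbf{Step 1: A trapping region.}
In Cases 1 and 3 let $\Gamma=\partial D$. On $\Gamma$, the rate $\sigma(z,z)$ is
at least $\re a-|b|>0$ and $\kappa_1a^2-|\kappa|b^2>0$, respectively.

In Cases 2 and 4 let $z_*=e^{i\phi_*}$ be the limit in Theorem \ref{thm:2} or
\ref{thm:4}. Then $\sigma(z_*,z_*)$ equals $\lambda_{\max}(V)>0$ or
$\sqrt{k^2-m^2}>0$. By \eqref{eq:bdry}, $\Omega_0(\phi)$ equals
$-2k\sin(\phi-\phi_V)$ or $-2(m+k\sin\phi)$, so $\Omega_0(\phi_*)=0$ and
$\Omega_0'(\phi_*)<0$. Let $\Gamma$ be a short closed arc centered at $z_*$ on
which $\sigma(z,z)>0$ and $\Omega_0'<0$.

Put $N=\{\gamma\zeta:\gamma_0\le\gamma\le1,\ \zeta\in\Gamma\}$. By continuity we
can choose $\gamma_0\in(0,1)$ and $c,\delta>0$ such that, for $z\in N$ and
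$|r-z|\le\delta$,
\begin{itemize}
\item $\sigma(z,r)\ge c$;
\item on the radial sides of $N$, if there are any, $\Omega(z,r)$ points strictly
into $N$.
\end{itemize}
Set $\varepsilon=\delta^2/16$. By \eqref{eq:unif}, $|r-\alpha|\le\delta$ at all
times. By \eqref{eq:rad} and \eqref{eq:ang}, once $\alpha$ is in $N$ it stays
there, and $1-|\alpha|^2=O(e^{-ct})$. This remains true if $\delta$, and with it
$\varepsilon$, is decreased.

\smallskip
\textbf{Step 2: Entering the region.}
Let $z_0\in K$. By Section \ref{sec:cases}, the solution $z$ of \eqref{eq:OA}
starting at $z_0$ lies, at some time $T$, in the interior of $N$ relative to $D$.
Let $L$ be a Lipschitz constant of $F$ on $D\times D$ in each variable. Then
$|\dot\alpha-\dot z|\le2L(|\alpha-z|+\delta)$, and Gr\"onwall's inequality gives
\[
|\alpha(T)-z(T)|\le e^{2LT}\big(|\alpha(0)-z_0|+\delta\big).
\]
Thus $\alpha(T)\in N$ for all $\alpha(0)$ in a neighborhood of $z_0$ and all
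small $\delta$. Finitely many of these neighborhoods cover $K$, so one $\delta$
works for all of $K$. This proves the first assertion.

\smallskip
\textbf{Step 3: The phase.}
Let $\nu$ have a density in $L^p$; we may assume $p\le2$. By \eqref{eq:Lp},
$r-\alpha\to0$ exponentially. Since $\Omega$ is Lipschitz on $N\times D$, the
phase $\Phi=\arg\alpha$ satisfies
\[
\dot\Phi=\Omega_0(\Phi)+O(e^{-c't})\qquad\text{for some }c'>0 .
\]
In Case 1, $\Omega_0\equiv0$ by \eqref{eq:bdry}, so $\Phi$ converges. In Cases 2
and 4, Lemma \ref{lem:scalar} on the arc $\Gamma$ gives $\Phi\to\phi_*$. In Case
3, $\Omega_0$ has no zero, so $|\dot\Phi|$ is eventually bounded away from zero.
\end{proof}

\end{document}
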